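# Exact conditions for radial-basis function networks to be universal approximators on the whole space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which radial activation functions make radial-basis function (RBF) networks dense in $L^p(R^n)$, for $n\ge2$ and $1\le p<\infty$. Only measurability is assumed. For $p>1$, density holds if and only if some non-polynomial linear combination of dilates of the activation is the sum of an $L^p$ function and a smooth function whose derivatives of high order are in $L^p$. A corresponding criterion is given for $p=1$. It follows that a locally bounded universal activation grows at most polynomially. For the uniform norm on $R^n$, we show that every non-constant uniformly continuous radial activation, even $\cos\|x\|$, yields networks that approximate all continuous functions vanishing at infinity. The last two statements are both false in one dimension.

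*Keywords:* Universal approximation; Radial-basis function networks; Unbounded domains

## 1. Introduction

A three-layered RBF network with activation $\sigma$ computes a finite sum

$$\sum_i c_i\,\sigma\left(\frac{x-\theta_i}{b_i}\right),\qquad x\in R^n,$$

with weights $c_i\in R$, centers $\theta_i\in R^n$ and spreads $b_i>0$. Here $\sigma(x)$ depends only on the Euclidean norm $\|x\|$.

Park and Sandberg (1991) proved that these sums are dense in $L^p(R^n)$ when $\sigma$ is bounded, continuous almost everywhere and integrable, with non-zero integral. They later gave necessary and sufficient conditions for integrable activations in $L^1$ and square-integrable activations in $L^2$ (Park & Sandberg, 1993). Liao, Fang, and Nuttle (2003) replaced integrability by the condition of not being a polynomial, and tested the activation $\exp(\|x\|)$ in dimensions 1 and 13. Pinkus (1996) had obtained the same criterion for continuous radial activations.

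This relaxation changes the conclusion as well as the hypothesis, since the error is now measured on a compact set or against a finite measure. It leaves the following question. *For which activations does the original conclusion of Park and Sandberg hold?*

If $\sigma$ does not decay, the hidden nodes must cancel each other at infinity. Such cancellation has been constructed for polyharmonic splines, multiquadrics, and other kernels whose Fourier transforms have a prescribed singularity (Buhmann, 2003; Dyn, Jackson, Levin, & Ron, 1992; Hamm & Ledford, 2016). Jackson (1988) found that translates of $\|x\|$ have an integrable combination with non-zero integral in odd dimensions only. Recent work on unbounded domains deals mainly with ridge activations (Neufeld & Schmocker, 2024; van Nuland, 2024; Wang & Qu, 2019). We know of no earlier criterion that covers arbitrary radial activations.

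We answer the question for all $n\ge2$ and $1\le p<\infty$ (Theorems 3 and 4). The proof describes exactly which radial functions can be cancelled, up to an $L^p$ error, by radial functions about $N-1$ other centers (Theorem 2). We also characterize uniform approximation on $R^n$ by uniformly continuous networks. Some consequences are as follows.

- With the activation $\exp(\|x\|)$, no non-zero network is bounded or belongs to any $L^p(R^n)$, although this activation is universal on the whole line.
- For locally bounded activations given at infinity by a formula in powers, exponentials and logarithms, and for $1<p<\infty$, the exact condition is "not a polynomial, and of polynomial growth".
- Every non-constant uniformly continuous activation is universal for the uniform norm on $R^n$. This can happen even when no non-zero network vanishes at infinity.

Averaging over rotations and dividing Fourier transforms are methods borrowed from the Pompeiu problem (Berenstein, Gay, & Yger, 1990; Brown, Schreiber, & Taylor, 1973). Uniqueness in its finite version was proved by Kiss and Laczkovich (2024). The question of what the summands inherit from a sum was studied for ridge functions by Buhmann and Pinkus (1999).

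Section 2 fixes the notation and Section 3 contains the theorems. Section 4 works out examples, and Section 5 states what remains open.

## 2. Basic definitions and notations

Except in Section 4.1, we assume $n\ge2$. A *radial* function has the form $\gamma(\|x\|^2)$ with $\gamma$ real-valued and measurable. Functions equal almost everywhere are identified. For a radial $\sigma$, put

$$\Sigma=\operatorname{span}\{\sigma(ax+\theta):a>0,\ \theta\in R^n\},\qquad \Sigma_0=\operatorname{span}\{\sigma(ax):a>0\}.$$

By collecting the nodes that share a center, we can write every network $f\in\Sigma$ as

$$f(x)=\sum_{j=1}^N G_j(x-\theta_j),\qquad \theta_1,\dots,\theta_N\text{ distinct},\tag{1}$$

with $G_j\in\Sigma_0$.

The letter $X$ denotes one of the following spaces on $R^n$: $L^p$ with $1\le p\le\infty$, the space $C_0$ of continuous functions vanishing at infinity, or the space $C_u$ of bounded uniformly continuous functions. Their complexifications are used in proofs. Each is preserved by convolution with finite measures. Each is also preserved by the averages $f\mapsto\int w(Q)f(Q^{\mathrm T}x)\,dQ$, where $dQ$ is the Haar probability measure on $O(n)$ and $w$ is continuous.

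We call $\sigma$ **$X$-universal** if the closure of $\Sigma\cap X$ in $X$ contains $C_c^\infty$. For $X=L^p$ with $p<\infty$, this means that networks approximate every $L^p$ function. For $X=C_0$ or $C_u$, it means that networks belonging to $X$ approximate every function in $C_0$ uniformly on $R^n$.

A radial function $G$ is **$X$-tame** if, for some integer $k\ge1$, called an index of $G$,

$$G=u+v,\qquad u\in X,\quad v\in C^\infty,\quad D^\alpha v\in X\ \text{ for all }|\alpha|\ge k .$$

Let $Y$ be the space of finite sums of distributional derivatives of functions in $X$. It is preserved by convolution with compactly supported distributions. If $g\in Y$, then $\varphi*g\in X$ for every compactly supported $\varphi$ with sufficiently many continuous derivatives.

The Fourier transform is $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$, and the dot product is extended bilinearly to complex vectors. Let $s_r$ be the uniform probability measure on the sphere $\|x\|=r$, with $s_0=\delta$, and write $d\omega$ for $s_1$. Then $\hat s_r(\xi)=\Omega(r\|\xi\|)$, where

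$$\Omega(\lambda)=\int e^{-i\lambda t}K(t)\,dt,\qquad K(t)=c_n(1-t^2)^{(n-3)/2}\,1_{(-1,1)}(t).$$

The density $K$ is integrable, and $\Omega(\lambda)=O(|\lambda|^{-1/2})$ on the real line.

Let $\mathcal A$ be the algebra of even entire functions $E$ with $|E(\lambda)|\le C(1+|\lambda|)^Ce^{C|\operatorname{Im}\lambda|}$ for some $C$. It is closed under division by even polynomials whenever the quotient is entire. For a complex vector $\zeta$,

$$\lambda^2=\zeta\cdot\zeta\quad\text{implies}\quad|\operatorname{Im}\lambda|\le\|\operatorname{Im}\zeta\|.\tag{2}$$

Hence, by the Paley–Wiener–Schwartz theorem, $E(\|\xi\|)$ is the Fourier transform of a compactly supported distribution. Convolution with it is denoted by $E(D)$. We refer to Hörmander (1990) for distribution theory.

Finally, we put $\eta=e_1+ie_2$ and $\partial=\partial_1+i\partial_2$. Note that $\eta\cdot\eta=0$.

## 3. Main results

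We begin with a theorem that settles the case in which the activation itself lies in $X$. Its $L^p$ part is a routine argument of Wiener type. The substance is the case of $C_u$, where no decay is assumed.

**Theorem 1.** *Let $X$ be $C_u$, $C_0$, or $L^p$ with $1<p<\infty$. Let $V$ be a closed subspace of $X$ that is invariant under translations, rotations and dilations. If $V$ contains a non-constant radial function $u$, then $V$ contains $C_c^\infty$.*

**Proof.** We complexify $V$. Translation is strongly continuous on $X$, so $V$ is preserved by convolution with finite measures. Let $Z$ be the space of functions $\psi$ with $\hat\psi\in C_c^\infty(R^n\setminus\{0\})$. A tempered distribution that annihilates $Z$ is a polynomial, so $Z$ is dense in $C_0$ and in $L^p$. Since $u$ is not a polynomial, $\hat u$ does not vanish on $R^n\setminus\{0\}$.

Suppose first that $X=L^p$. For $w\in C_c^\infty(0,\infty)$, the function $u_w(x)=\int w(a)u(ax)\,da/a$ is in $V$. Away from the origin, $\hat u$ is a distribution in the single variable $t=\log\|\xi\|$, and $\hat u_w$ is its convolution with $w(e^t)e^{-nt}$. For suitable $w$, therefore, $\hat u_w$ is smooth and has no zeros on some open annulus. Dividing by $\hat u_w$ shows that $V$ contains every $\psi\in Z$ whose transform is supported there. Dilations and a partition of unity give $Z\subset V$.

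Now let $X=C_u$, which includes the case of $C_0$, and assume that $C_0\not\subset V$. Write

$$[g]=\limsup_{\|x\|\to\infty}|g(x)|=\operatorname{dist}(g,C_0).$$

By the Hahn–Banach theorem, some bounded functional vanishes on $V$ and is given on $C_0$ by a non-zero finite measure. The difference between the functional and the measure vanishes on $C_0$, so it is bounded by $C[g]$. Applying this to translates, we obtain a finite measure $\nu\ne0$ with

$$\|\nu*g\|_\infty\le C[g],\qquad g\in V.$$

We claim that for every $\psi\in Z$,

$$\|\psi*g\|_\infty\le C_\psi[g],\qquad g\in V.\tag{3}$$

If $\hat\nu$ has no zeros on the support of $\hat\psi$, then Wiener's lemma (Rudin, 1962) gives $\psi=\psi_1*\nu$ with $\psi_1\in L^1$, and (3) follows. The functions satisfying (3) form a linear space invariant under rotations and dilations. A partition of unity proves the claim.

Choose a radial $\psi\in Z$ such that $v=\psi*u\ne0$. Apply (3) with a member of $Z$ whose transform equals 1 near the support of $\hat\psi$. This gives

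$$\|s_\rho*v\|_\infty\le C[s_\rho*v]\quad\text{for all }\rho\ge0,\tag{4}$$

with $C$ independent of $\rho$.

To estimate the right side, write $u(x)=U(\|x\|)$ and let $\chi\in L^1$ be radial. For fixed $y$, we have $\|re_1-y\|-|r-y_1|\to0$ as $r\to\infty$. By uniform continuity and dominated convergence,

$$\chi*u(re_1)-\int\chi(y)\,U(|r-y_1|)\,dy\to0 .$$

Hence $[\chi*u]\le\|u\|_\infty\|\chi^\flat\|_{L^1(R)}$, where $\chi^\flat(t)=\int_{R^{n-1}}\chi(t,y')\,dy'$.

For $\chi=s_\rho*\psi$, the function $\chi^\flat$ is the convolution of $\psi^\flat$ with $\rho^{-1}K(\cdot/\rho)$. Since $\int\psi^\flat=0$,

$$[s_\rho*v]\le\|u\|_\infty\int|\psi^\flat(t)|\,\|K(\cdot-t/\rho)-K\|_{L^1}\,dt\to0\qquad(\rho\to\infty).$$

By (4), $v(\rho e_1)=s_\rho*v(0)\to0$, so $[v]=0$. Then (4) with $\rho=0$ gives $v=0$, a contradiction. □

Averaging over directions is also the source of decay in van Nuland's (2024) theorem for ridge networks.

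To treat activations outside $X$, we must find all the ways in which the terms of (1) can cancel. No growth bound is available in advance, so the terms need not have Fourier transforms. Three lemmas prepare the argument.

**Lemma 1.** *Let $y_j\in R^n$ be finitely many distinct points and let $\lambda\ne0$ be complex. Then the functions $e^{-i\lambda y_j\cdot\omega}$ are linearly independent on the unit sphere.*

**Proof.** Choose orthonormal coordinates in which the numbers $z_j=\eta\cdot y_j$ are distinct. On the unit circle of the first coordinate plane, a linear relation reads

$$\sum_jc_j\exp\left(-\tfrac{i\lambda}{2}(z_jw+\bar z_j/w)\right)=0,\qquad|w|=1.$$

By analyticity it holds for all $w\ne0$. Let $w\to\infty$ along a ray on which the numbers $\operatorname{Re}(-i\lambda z_jw)$ are distinct. The terms have different exponential rates, so every $c_j$ is zero. □

**Lemma 2.** *Let $G$ be radial, and suppose that $\mu*G\in X$ for some real finitely supported measure $\mu\ne0$. Then:*

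*(i) $G$ is locally integrable;*

*(ii) $G-\kappa*G\in X$ for a compactly supported finite measure $\kappa$ with $\hat\kappa(\xi)=O(\|\xi\|^{-1/2})$;*

*(iii) $\Delta^kG\in Y$ for some $k\ge1$.*

**Proof.** After translating and rescaling $\mu$, we may write $\mu=\sum_{j\ge0}c_j\delta_{y_j}$, where $c_0=1$ and $y_0=0$ is a vertex of the convex hull of the support. With $F=\mu*G$, we have

$$G(x)=F(x)-\sum_{j\ge1}c_jG(x-y_j).\tag{5}$$

(i) Fix $0<a<b$. For $j\ge1$, the quantity $\|r\omega-y_j\|^2$ is an affine function of $\omega\cdot y_j/\|y_j\|$ whose slope has modulus at least $2a\|y_j\|$ when $r\in[a,b]$. The latter variable has the integrable density $K$. Hence there is an $M$ such that, for every $r\in[a,b]$, all the inequalities $|G(r\omega-y_j)|\le M$ with $j\ge1$ hold on at least half of the sphere. Integrating (5) over that part gives

$$|G(re_1)|\le2\int|F(r\omega)|\,d\omega+M\sum|c_j|.$$

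So $G$ is locally integrable away from the origin. By (5), it is also integrable near the origin.

(ii) Averaging (5) over rotations proves the statement with $\kappa=-\sum_{j\ge1}c_js_{\|y_j\|}$.

(iii) We first obtain an exponential bound. Since $0$ is a vertex, there are $\varepsilon>0$ and an open cone in which $\|x-y_j\|\le\|x\|-\varepsilon$ for all $j\ge1$ and all large $\|x\|$. Put $m(r)=\int_{\|x\|\le r}|G|$. Integrating (5) over the cone and using radial symmetry, we get

$$m(r)\le Cr^n+Cm(r-\varepsilon)$$

for large $r$. Thus $\int|G(x)|e^{-B\|x\|}dx<\infty$ for some $B>0$.

Consider the ideal $I=\{E\in\mathcal A:E(D)G\in Y\}$. Averaging $F(x+y)$ over rotations of $x$ shows that, for each $y\in R^n$, it contains

$$E_y(\lambda)=\sum_{j\ge0}c_j\Omega(\|y_j-y\|\lambda)=\int e^{i\lambda y\cdot\omega}\sum_{j\ge0}c_je^{-i\lambda y_j\cdot\omega}\,d\omega .$$

These functions have no common zero $\lambda\ne0$. Otherwise, differentiation in $y$ would show that the inner sum is orthogonal to all polynomials on the sphere, contrary to Lemma 1.

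Next we show that $I$ contains a non-zero polynomial. By the Riemann–Lebesgue lemma, $E_0(\lambda)\to1$ as $\lambda\to\infty$ in the strip $|\operatorname{Im}\lambda|\le B$. So $E_0$ has finitely many zeros there. Let $P$ be the monic even polynomial with these zeros, counted with multiplicity. By (2),

$$\hat\psi(\zeta)=\frac{P(\lambda)}{E_0(\lambda)(\lambda^2+4B^2)^L},\qquad\lambda^2=\zeta\cdot\zeta,$$

is holomorphic near the tube $\|\operatorname{Im}\zeta\|\le B$. For large $L$ it is $O((1+\|\zeta\|)^{-n-1})$ in the tube. Shifting the contour in the inversion formula gives $|\psi(x)|\le Ce^{-B\|x\|}$. By construction,

$$P(D)\delta=(4B^2-\Delta)^L\big(\psi*(\delta-\kappa)\big).$$

The exponential bounds allow us to convolve this identity with $G$ and apply Fubini's theorem. We obtain

$$P(D)G=(4B^2-\Delta)^L\big(\psi*(G-\kappa*G)\big)\in Y.$$

Now let $P$ be a non-zero polynomial of least degree in $I$. Suppose that $P=(\lambda^2-\lambda_0^2)P_1$ with $\lambda_0\ne0$. Choose $E\in I$ with $E(\lambda_0)=1$. Then

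$$P_1=P_1E+P\,\frac{1-E}{\lambda^2-\lambda_0^2}\in I,$$

contradicting minimality. Hence $P$ is a monomial, which proves (iii). □

**Lemma 3.** *For each integer $l\ge0$ there is an $\Omega_l\in\mathcal A$ with $\Omega_l(0)\ne0$ such that, for all $\xi,\theta\in R^n$,*

$$\int(\eta\cdot Q\eta)^le^{-i\xi\cdot Q\theta}\,dQ=(\eta\cdot\theta)^l(\eta\cdot\xi)^l\,\Omega_l(\|\theta\|\|\xi\|).$$

**Proof.** The polynomial $\int(v\cdot Qw)^l(\xi\cdot Q\theta)^q\,dQ$ is invariant under $O(n)$ acting on $(v,\xi)$, and separately under $O(n)$ acting on $(w,\theta)$. Orthogonal invariants of vectors are polynomials in their dot products (Weyl, 1939). Put $v=w=\eta$, so that $v\cdot v=w\cdot w=0$. By homogeneity, the integral becomes

$$b_q(\eta\cdot\theta)^l(\eta\cdot\xi)^l(\|\theta\|\|\xi\|)^{q-l},$$

where $b_q=0$ unless $q-l$ is even and non-negative. For $q=l$ and $\xi=\theta=\bar\eta$, the integral is $\int|\eta\cdot Q\eta|^{2l}dQ>0$, so $b_l\ne0$.

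Summing the exponential series gives the identity with $\Omega_l(\lambda)=\sum_q(-i)^qb_q\lambda^{q-l}/q!$. Taking $\theta=e_1$ and $\xi=\lambda e_1$ shows that $|\lambda^l\Omega_l(\lambda)|\le Ce^{|\operatorname{Im}\lambda|}$. Hence $\Omega_l\in\mathcal A$. □

We can now describe the possible summands for each number of centers.

**Theorem 2.** *Let $G_1,\dots,G_N$ be radial functions whose sum (1) belongs to $X$. Then each $G=G_j$ is $X$-tame, and there is a $\gamma\in C^\infty(R)$ such that*

$$G(x)-\gamma(\|x\|^2)\in X\quad\text{and}\quad\|x\|^{N-1}\gamma^{(N-1)}(\|x\|^2)\in X.\tag{6}$$

*Conversely, let a radial function $G_1$ satisfy (6), and let $\theta_1,\dots,\theta_N$ be distinct collinear points. Then there are radial functions $G_2,\dots,G_N$ for which the sum (1) belongs to $X$.*

**Proof.** The case $N=1$ is trivial, so let $m=N-1\ge1$. For every $Q\in O(n)$,

$$f(Q^{\mathrm T}x)=\sum_j\delta_{Q\theta_j}*G_j(x)\in X.\tag{7}$$

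By Lemma 1, there are $Q_1,\dots,Q_N$ with $\det[e^{-ie_1\cdot Q_l\theta_j}]\ne0$. Hence the determinant $\mu=\det[\delta_{Q_l\theta_j}]$, formed in the commutative ring of finitely supported measures, is non-zero. Cramer's rule applied to (7) gives $\mu*G_j\in X$. So Lemma 2 applies to every $G_j$.

Choose coordinates in which the numbers $z_j=\eta\cdot\theta_j$ are distinct. For $0\le l\le m$, integrate (7) against $(\eta\cdot Q\eta)^l$ and apply $\partial^{m-l}$. By Lemma 3,

$$\sum_jz_j^l\,\Omega_l(\|\theta_j\|D)\,\partial^mG_j\in Y,\qquad l=0,\dots,m.$$

Let $E(\lambda)=\det[z_j^l\Omega_l(\|\theta_j\|\lambda)]$. Then $E(0)$ is a non-zero multiple of the Vandermonde determinant of the $z_j$, so $E(0)\ne0$.

Fix $G=G_j$, and consider the ideal of all $H\in\mathcal A$ with $H(D)\partial^mG\in Y$. It contains $E$ by Cramer's rule, and $\lambda^{2k}$ by Lemma 2(iii). It therefore contains $(1-E/E(0))^k$, which is a multiple of $\lambda^{2k}$, and hence it contains 1. Thus

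$$\partial^mG\in Y.\tag{8}$$

By radial symmetry, $(\partial_a\pm i\partial_b)^mG\in Y$ whenever $a\ne b$. Expanding the $2m$th power of $2\partial_a=(\partial_a+i\partial_b)+(\partial_a-i\partial_b)$ gives $\partial_a^{2m}G\in Y$. Consequently $D^\alpha G\in Y$ for $|\alpha|\ge2mn$.

Take a radial $\varphi_0\in C_c^\infty$ with integral 1, and put

$$\varphi=\delta-(\delta-\varphi_0)^{*k}\in C_c^\infty,\qquad v=\varphi*G,\qquad u=G-v.$$

Then $D^\alpha v\in X$ for $|\alpha|\ge2mn$, and $\partial^mv\in X$.

We check that $u\in X$. As a function of $\lambda=\|\xi\|$, the transform $1-\hat\varphi$ is a multiple of $\lambda^{2k}$ in $\mathcal A$, so $u\in Y$. By Lemma 2(ii), $u-\kappa*u\in X$, and hence $u-\kappa^{*L}*u\in X$ for every $L$. The decay of $\hat\kappa$ makes $\kappa^{*L}$ as smooth as we please when $L$ is large. Thus $\kappa^{*L}*u\in X$, so $u\in X$ and $G$ is tame.

A smooth even function is a smooth function of the square of its variable (Whitney, 1943). So $v(x)=\gamma(\|x\|^2)$ with $\gamma\in C^\infty(R)$. Since $\partial(\eta\cdot x)=0$,

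$$\partial^mv=(2\eta\cdot x)^m\gamma^{(m)}(\|x\|^2).$$

This yields (6), by polar coordinates if $X=L^p$ with $p<\infty$, and by restriction to the first axis in the other cases.

For the converse, we may assume that $\theta_j=t_je_1$ with $t_1=0$. Put $w_j=\prod_{l\ne j}(t_j-t_l)^{-1}$, and define

$$G_j(y)=\frac{w_j}{w_1}\,\gamma(\|y\|^2-t_j^2),\qquad j\ge2.$$

Up to an element of $X$, the sum (1) equals $w_1^{-1}\sum_jw_j\gamma(\|x\|^2-2t_jx_1)$. This is a multiple of an $m$th divided difference in $t$. It is therefore a multiple of an average, over a bounded interval of $t$, of the functions $x_1^m\gamma^{(m)}(\|x\|^2-2tx_1)$. For large $\|x\|$ these equal

$$(x_1/\rho)^m\cdot\rho^m\gamma^{(m)}(\rho^2),\qquad\rho=(\|x\|^2-2tx_1)^{1/2}.$$

Outside a large ball, and uniformly in $t$, the factor $x_1/\rho$ is bounded and Lipschitz and the map $x\mapsto\rho x/\|x\|$ is bi-Lipschitz. By (6), the average belongs to $X$. □

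The next lemma turns a tame function into networks that lie in $X$.

**Lemma 4.** *Let $G$ be $X$-tame with index $k$, where $X\ne L^\infty$. Let $\tau$ be a compactly supported finite measure that annihilates the polynomials of degree at most $k$. Then $\tau*G\in X$, and $\tau*G$ is a limit in $X$ of finite combinations of translates of $G$. If $X=L^1$, then $\int\tau*G=0$.*

**Proof.** Write $G=u+v$ as in the definition. The remainder in the Taylor expansion of $v(x-z)$ to order $k$ is

$$r_z(x)=\sum_{|\alpha|=k+1}\frac{k+1}{\alpha!}(-z)^\alpha\int_0^1(1-t)^kD^\alpha v(x-tz)\,dt.$$

The map $z\mapsto r_z$ is continuous into $X$, and $\tau*G=\tau*u+\int r_z\,d\tau(z)\in X$. If $X=L^1$, both terms have integral zero, because $\tau(R^n)=0$ and each $D^\alpha v$ above is an integrable derivative of an integrable function.

Choose interpolation nodes $y_j$ for the polynomials of degree at most $k$, with Lagrange polynomials $\ell_j$. The measure $\mu_z=\delta_z-\sum_j\ell_j(z)\delta_{y_j}$ annihilates these polynomials. By the formula just proved, $z\mapsto\mu_z*G$ is continuous into $X$. The Riemann sums of $\tau*G=\int\mu_z*G\,d\tau(z)$ are the required combinations. □

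These results lead to the main theorem.

**Theorem 3.** *Let $\sigma$ be radial, and let $X$ be $C_u$, $C_0$, or $L^p$ with $1<p<\infty$. The following are equivalent:*

*(a) $\sigma$ is $X$-universal;*

*(b) some non-constant network belongs to $X$;*

*(c) some function in $\Sigma_0$ is $X$-tame and is not a polynomial.*

**Proof.** Clearly (a) implies (b). Given (b), write the network in the form (1). Every $G_j$ is tame by Theorem 2. They are not all polynomials, because a polynomial in $X$ is constant. This proves (c).

Let $G$ be as in (c), with index $k$, and let $V$ be the closure of $\Sigma\cap X$. By Lemma 4, $V$ contains the radial function $\Delta^k\varphi*G$ for every radial $\varphi\in C_c^\infty$. If all these functions were constant, then $\Delta^{k+1}G=0$. But a radial polyharmonic function on $R^n$ is a polynomial. So one of them is non-constant, and Theorem 1 gives (a). □

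Thus, for $1<p<\infty$, the space $\Sigma\cap L^p$ is either zero or dense, and nodes with one common center decide which. In many cases the condition can be read directly from $\sigma$.

**Corollary 1.** *If $\sigma$ is radial, uniformly continuous and non-constant, then every function in $C_0$ is a uniform limit of networks on $R^n$.*

**Proof.** Choose $h$ with $\sigma(h)\ne\sigma(0)$. The network $\sigma(x+h)-\sigma(x)$ belongs to $C_u$. It vanishes at $-h/2$ but not at $0$, so Theorem 3(b) holds. □

A *logarithmico-exponential* function is one built, for large $r$, from $r$ and real constants by arithmetic operations, exponentials and logarithms. This class is closed under differentiation, and each member is eventually monotone (Hardy, 1910).

**Corollary 2.** *Let $\sigma\in L^p_{\mathrm{loc}}$ be radial.*

*(i) If $1\le p\le\infty$ and some non-zero network belongs to $L^p$, then $\|\sigma\|_{L^p(\|x\|\le r)}=O(r^A)$ as $r\to\infty$, for some $A$.*

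*(ii) Let $1<p<\infty$, and suppose that $\sigma(x)=w(\|x\|)$ for large $\|x\|$, with $w$ logarithmico-exponential. Then $\sigma$ is $L^p$-universal if and only if $\sigma$ is not a polynomial and $w(r)=O(r^A)$ for some $A$.*

**Proof.** (i) By Theorem 2, $\Sigma_0$ contains a non-zero tame function $G=u+v$. By the Sobolev inequality, the high derivatives of $v$ are bounded, so $v$ has polynomial growth. After rescaling,

$$G(x)=\sigma(x)+\sum_ic_i\sigma(a_ix),\qquad a_i\le b<1.$$

Hence $m(r)=\|\sigma\|_{L^p(\|x\|\le r)}$ satisfies $m(r)\le Cr^C+Cm(br)$ for $r\ge1$. Iterating $O(\log r)$ times proves the bound.

(ii) Necessity follows from Theorem 3, part (i) and monotonicity. Conversely, suppose that $g=w/r^A\to0$ for an integer $A$. Then $g'$ is integrable at infinity, and $rg'$ has a finite or infinite limit, which must be zero. Thus $w'=o(r^{A-1})$, and by induction $w^{(l)}=o(r^{A-l})$ for all $l$. It follows that $D^\alpha\sigma=O(\|x\|^{A-|\alpha|})$ at infinity. A smooth cutoff shows that $\sigma$ is tame, and Theorem 3 applies. □

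In $L^1$ there is a further obstruction, since all integrable networks may have integral zero.

**Theorem 4.** *Let $\sigma$ be radial, and fix $\varphi\in C_c^\infty$ with integral 1. Then $\sigma$ is $L^1$-universal if and only if there are finitely many $L^1$-tame functions $H_0,H_1,\ldots\in\Sigma_0$ such that*

$$\sum_l\Delta^l\varphi*H_l\tag{9}$$

*is integrable and has non-zero integral.*

**Proof.** As in Park and Sandberg (1993), universality is equivalent to the existence of an integrable network $f$ with $\int f=1$. Indeed, for any $g\in L^1$, the functions $a^nf(a\,\cdot)*g$ then lie in the closure of $\Sigma\cap L^1$ and tend to $g$ as $a\to\infty$.

Write such an $f$ in the form (1). By Theorem 2, the $G_j$ are tame, with a common index $k$. Averaging over rotations shows that $\sum_j\varphi*s_{\|\theta_j\|}*G_j$ is integrable with integral 1. The Taylor series of $\Omega$ provides real numbers $b_{jl}$ such that

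$$\varphi*s_{\|\theta_j\|}-\sum_{l=0}^kb_{jl}\Delta^l\varphi$$

annihilates the polynomials of degree at most $k$. By Lemma 4, the function (9) with $H_l=\sum_jb_{jl}G_j$ is integrable with integral 1.

Conversely, let the $H_l$ have a common index $k$. Choose finitely supported measures $\mu_l$ with the same moments as $\Delta^l\varphi$ up to order $k$. By Lemma 4, the network $\sum_l\mu_l*H_l$ is integrable and has the same integral as (9). □

For activations with an expansion in powers and logarithms, this criterion becomes explicit.

**Corollary 3.** *Suppose that*

$$\sigma=\sum_{\beta>-n}h_\beta+h_{-n}1_{\{\|x\|>1\}}+u,\qquad h_\beta(x)=\|x\|^\beta P_\beta(\log\|x\|),$$

*where the sum is finite, the $P_\beta$ are real polynomials, and $u\in L^1$ is radial. Then $\sigma$ is $L^1$-universal if and only if at least one of the following holds:*

*(i) $h_{2l-n}$ is not a polynomial in $x$ for some integer $l\ge1$;*

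*(ii) $h_{-n}\ne0$;*

*(iii) $\int u\ne0$.*

**Proof.** The operator $Tg(x)=2^ng(2x)$ preserves $\Sigma_0$, $L^1$ and integrals. The operator $T-2^{n+\beta}$ lowers the degree of $P_\beta$ by one, killing it if it is constant. Modulo $L^1$, it preserves the degrees of the other polynomials.

In case (i), put $\beta=2l-n$. A polynomial in $T$ maps $\sigma$ to

$$H=\|x\|^\beta P(\log\|x\|)+u_1,\qquad u_1\in L^1,$$

where $P$ has degree 1 if $\beta$ is a non-negative even integer, and degree 0 otherwise. The first term is a non-zero multiple of a fundamental solution of $\Delta^l$. So $H$ is tame, $\Delta^l\varphi*H$ is integrable with non-zero integral, and Theorem 4 applies.

In case (ii), we obtain in the same way $H=\|x\|^{-n}1_{\{\|x\|>1\}}+u_1\in\Sigma_0$. Then $(T-1)H$ is integrable with positive integral.

If (iii) holds and (ii) fails, choose a polynomial $q$ with $q(1)\ne0$ such that $q(T)$ kills every $h_\beta$. Then $q(T)\sigma$ is integrable with integral $q(1)\int u\ne0$.

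Suppose that all three conditions fail. Up to an integrable function with integral zero, any function (9) equals $\varphi*w$, where $w$ is a combination of the distributions $\Delta^l(h_\beta(a\,\cdot))$. Such a distribution is killed by a power of $T-2^{n+\beta-2l}$. It vanishes when $\beta=2l-n$, because $h_\beta$ is then a polynomial of degree less than $2l$. Hence $q(T)w=0$ for some $q$ with $q(1)\ne0$.

If $\varphi*w\in L^1$, then $\hat w$ is continuous near the origin and $\hat w(0)=\int\varphi*w$. Since $\widehat{Tw}(\xi)=\hat w(\xi/2)$, we get $q(1)\hat w(0)=0$. By Theorem 4, $\sigma$ is not $L^1$-universal. □

## 4. Examples

Experiments on finite data sets cannot detect behavior at infinity, so the examples are treated analytically.

### 4.1. One-dimensional examples

For $n=1$ and $\sigma(x)=e^{|x|}$,

$$\sigma(x+1)+\sigma(x-1)-2\cosh(1)\,\sigma(x)=2\sinh\big(\max(1-|x|,0)\big).$$

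This network is continuous and compactly supported, with positive integral. Hence $e^{|x|}$ is universal in $C_0(R)$ and in $L^p(R)$ for $1\le p<\infty$, and Corollary 2 fails on the line. Taking products shows that $\exp(|x_1|+\dots+|x_n|)$ is universal in every dimension. So the Euclidean norm cannot be replaced by an arbitrary norm in our results.

For $\sigma(x)=\cos|x|$, every network $f$ is almost periodic, so $[f]=\|f\|_\infty$. For $g\in C_0$, this gives $\|g-f\|_\infty\ge\|f\|_\infty$, and therefore

$$\|g-f\|_\infty\ge\tfrac12\|g\|_\infty.\tag{10}$$

Thus Corollary 1 also fails on the line.

### 4.2. Multi-dimensional examples

For $n\ge2$, the two activations above exchange roles in uniform approximation.

*The activation $\exp(\|x\|)$.* By Corollary 2(i), every non-zero network is at infinite $L^p$ distance from every function in $L^p(R^n)$, for all $1\le p\le\infty$.

*The activation $\cos\|x\|$.* By Corollary 1, its networks approximate all of $C_0$ uniformly. Yet no non-zero network belongs to $C_0$. Otherwise, by Theorem 2, some non-zero sum $G=\sum c_j\cos(a_j\|x\|)$ would be $C_0$-tame. By Lemma 4, its differences of high order with step $te_1$ would vanish at infinity. On the positive first axis, however, they are non-zero trigonometric sums for small $t>0$. Since a uniformly continuous $L^p$ function lies in $C_0$ when $p<\infty$, no non-zero network lies in these $L^p$ spaces either.

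*Classical kernels.* The activations $\|x\|$, $\|x\|^2\log\|x\|$ and $(1+\|x\|^2)^{1/2}$ are $L^p$-universal for $1<p<\infty$. By Corollary 3, the first is $L^1$-universal exactly for odd $n$, in agreement with Jackson (1988), and the second exactly for even $n$.

The multiquadric is $L^1$-universal in every dimension. For odd $n$, condition (i) holds. For even $n$, the function $u$ is $\|x\|$ times a Taylor remainder of $(1+t)^{1/2}$ at $t=\|x\|^{-2}$. This remainder has constant sign, so (iii) holds.

*The number of nodes.* Let $\sigma=\|x\|^\beta$, where $\beta>0$ is not an even integer, and let $1\le p<\infty$. Away from the origin,

$$\partial^m\sigma=c\,(\eta\cdot x)^m\|x\|^{\beta-2m},\qquad c\ne0.$$

Mollification changes this by $O(\|x\|^{\beta-m-1})$ at infinity, so (8) forces $m>\beta+n/p$. For such $m$, the $m$th difference of $\sigma$ is in $L^p$. The smallest non-zero network in $L^p$ therefore has exactly $\lfloor\beta+n/p\rfloor+2$ nodes.

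*The need for different spreads.* Let $\sigma$ be the indicator function of $\bigcup_{j\ge0}\{4^j\le\|x\|<2\cdot4^j\}$. Then $\sigma(4x)-\sigma(x)$ is the indicator of one annulus, so $\sigma$ is $L^p$-universal for all $1\le p<\infty$. But a difference of $\sigma$ of any order with step $e_1$ equals $\pm1$ on a set of infinite measure, so $\sigma$ is not tame. By Theorem 2, no non-zero network with a single spread lies in $L^p$. Hence $\Sigma_0$ cannot be replaced by $\{\sigma\}$ in Theorem 3.

*The need for uniform continuity.* Let $\sigma=\cos(\|x\|^2)$. Along a progression $x+le_1$, the phase of each node changes by a polynomial in $l$ with no constant term. Finitely many such polynomials are simultaneously arbitrarily close to multiples of $2\pi$ for arbitrarily large integers $l$ (Hardy & Littlewood, 1914). Thus $[f]=\|f\|_\infty$ for every network, and (10) holds. Boundedness and analyticity therefore cannot replace uniform continuity in Corollary 1.

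## 5. Conclusion

For $n\ge2$ and $1\le p<\infty$, Theorems 3 and 4 identify all measurable radial activations that satisfy the conclusion of Park and Sandberg. Integrability of the activation is replaced by tameness of a combination of its dilates, which rules out exponential growth. For the uniform norm on $R^n$, uniform continuity alone suffices for a non-constant activation.

Two questions are not settled here. Our criterion for the uniform norm concerns uniformly continuous networks, and we have no criterion when arbitrary bounded networks are admitted. We also do not know which norms on $R^n$ behave like the Euclidean norm and which behave like the $\ell^1$ norm.
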